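# On the Role of the Basis in Sampling from Mixture Distributions via Chained Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained Langevin Dynamics (Chained-LD) generates a vector one patch of coordinates at a time. It was proposed as a remedy for the exponentially slow mixing of Langevin dynamics on high-dimensional mixtures. Unlike Langevin dynamics, it depends on the coordinate system, and we ask how much this matters. In the standard basis, Chained-LD can need exponentially many iterations on the three-Gaussian family that motivated it. We prove that one random rotation removes this obstacle for every mixture of log-smooth components whose samples have norm $O(\sqrt d)$, regardless of the number, weights and shapes of the components. For fixed accuracy and patch size, diffusion time $O(\log d)$ per patch suffices from a cold start, which is what a single Gaussian requires. The discretized algorithm takes $\widetilde O(d^2)$ iterations. Lower bounds show that the worst-case time is polynomial exactly when patches have size $O(\log d)$. The proof rests on a structural result: in a random basis, all but a dimension-free number of the successive conditional densities are pointwise comparable to a Gaussian on any prescribed window.

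## 1 Introduction

Langevin dynamics (LD) samples from a density $P$ on $\mathbb R^d$ by following its score function with added noise:
$$x_{k+1}=x_k+h_k\nabla\log P(x_k)+\sqrt{2h_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d).$$
Cheng, Fu and Farnia [1] showed that LD can need $e^{\Omega(d)}$ iterations on a mixture of three Gaussians with means of norm $O(\sqrt d)$. They also showed that annealing [2] with bounded noise does not help. Their remedy, *Chained-LD*, splits the vector into patches of size $Q$ and runs LD on each patch conditionally on the preceding ones.

The guarantee in [1] assumes that every conditional potential is smooth, and strongly convex outside a bounded ball. This leaves open which mixtures Chained-LD can sample. Moreover, the hard families for LD are closed under rotations, whereas patches refer to a basis. We therefore ask:

> *Can the basis be chosen, without looking at the target, so that Chained-LD mixes quickly on all mixtures of this scale?*

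We show that a uniformly random basis works. A random coordinate of a vector of norm $O(\sqrt d)$ has size $O(1)$, so the modes of a typical patch are close together. However, the largest of $d$ coordinates has size $\sqrt{\log d}$. This consideration alone allows barriers of height $K\log d$ and running times $d^{\Theta(K)}$, where $K$ measures the squared scale of the target. Our main result is that the relevant barriers do not grow with $d$. The reason is that a multimodal conditional reveals information about the whole vector, and this can happen only a bounded number of times.

The difficulty is that LD may start far in the tail of a conditional, where a mode of negligible mass can trap it. Closeness to a Gaussian in total variation or relative entropy does not exclude such modes. We prove a pointwise comparison that does. Our contributions are:

- An exponential lower bound for Chained-LD in the standard basis (Theorem 1).
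- Convergence in a random basis for arbitrary smooth mixtures, in time $O(\log d)$ per patch and $\widetilde O(d^2)$ iterations (Theorems 2 and 3).
- Lower bounds in the dimension, accuracy and patch size for every target-independent choice of basis (Theorem 4).
- A dimension-free bound on the number of conditionals that are not pointwise comparable to a Gaussian (Theorem 5).

**Notations:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. $B(y,R)$ is a ball and $B_R=B(0,R)$. The density of $\mathcal N(0,vI_Q)$ is $\gamma_v$, and densities are identified with their measures. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Related Works

**Convergence Guarantees of Chained-LD:** The only earlier guarantee we know of is Theorem 4 of [1], which builds on [3, 4]. It gives $\widetilde O(d^3/\varepsilon^2)$ iterations, times a factor $\exp(32L_QR_Q^2)$. Here $L_Q$ and $R_Q$ bound the smoothness and the radius of non-convexity of all conditionals. These parameters can grow with $d$ even for three Gaussians (Remark 1). Our assumptions concern only the joint distribution.

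**Sampling from Multi-Modal Distributions:** Given only values and gradients of the potential, sampling smooth densities requires exponentially many queries [5, 6]. Polynomial guarantees are available given the scores of Gaussian perturbations of the target, up to a large noise level [7]. Such perturbations also reduce sampling to a sequence of log-concave problems [8, 9]. Chained-LD uses a different strong oracle, the conditional scores. We study this dynamics on the unperturbed target, and do not claim that it is the best use of its oracle.

**Random Projections and Pinning:** Typical projections of a distribution with concentrated norm and small overlaps are nearly Gaussian [10, 11, 12]. Tail-sensitive and pointwise versions hold under concentration or log-concavity assumptions [13, 14]. The closest antecedent of Theorem 5 is due to Reeves and Pfister [15]. For product priors and noisy Gaussian measurements, they show that the next measurement is, on average, nearly Gaussian in relative entropy given the previous ones. Our Lemma 3 is a version of their decoupling argument and of the pinning lemma [16, 17]. We go further by treating arbitrary smooth mixtures, controlling subsets of exponentially small posterior mass, and bounding the number of exceptions independently of $d$.

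## 3 Preliminaries

### 3.1 Chained Langevin Dynamics

Let $Q$ divide $d$. Chained-LD generates $d/Q$ patches in order. Let $p$ be the target's conditional density of the current patch given the earlier ones, with later patches integrated out. As in [1], the sampler has exact access to $\nabla\log p$. It draws $Z_0\sim\gamma_1$ and runs LD for $p$. The *continuous-time version* instead runs
$$dZ_t=\nabla\log p(Z_t)\,dt+\sqrt2\,dW_t \tag{1}$$
for time $T$ on each patch.

### 3.2 Smooth Mixture Distributions

**Definition 1.** A probability density $f$ on $\mathbb R^n$ is *smooth* if it is positive, $C^2$, and $\|\nabla^2\log f\|\le1$. Let $\mathcal M_n$ be the set of all mixtures $\int f_z\,w(dz)$ of smooth densities. For $K\ge2$, let
$$\mathcal P_{d,K}=\Big\{P\in\mathcal M_d:\ \mathbb E_{X\sim P}\,e^{|X|^2/K}\le e^d\Big\}.$$

The components need not be log-concave, and there may be infinitely many. If their scores are $L$-Lipschitz, rescaling replaces $K$ by $LK$.

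Suppose the components are smooth and sub-Gaussian with parameter $\nu^2$, with means of squared norm at most $r^2d$. Then $P\in\mathcal P_{d,K}$ whenever
$$K\ge\max\{8\nu^2,4r^2\}. \tag{2}$$
Indeed, a centered component $Z$ satisfies $\mathbb Ee^{|Z|^2/4\nu^2}\le2^{d/2}$, and $|\mu+Z|^2\le2|\mu|^2+2|Z|^2$. This covers all Gaussian mixtures with such means and with covariances between $I$ and $\nu^2I$.

## 4 Theoretical Analysis of the Hardness of Chained-LD in a Fixed Basis

The following target satisfies the distributional hypotheses of the lower bound for LD in [1, Theorem 1]. It is also hard for Chained-LD. The proof is in Appendix A.1.

**Theorem 1.** *Let $\mu=\sqrt{d/5}\,e_1$ and*
$$P=0.01\,\mathcal N(0,3I_d)+0.495\,\mathcal N(\mu,I_d)+0.495\,\mathcal N(-\mu,I_d).$$
*Suppose $d\ge C$ and $Q\le cd$. With $n$ iterations per patch and any step sizes $h_k\le1$, the output law $\widehat P$ of Chained-LD satisfies*
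$$\mathrm{TV}(\widehat P,P)\ge0.99-(n+2)e^{-cd}.$$

**Remark 1.** For means $\pm\mathbf 1_d$, Section 5 of [1] treats each conditional as a mixture with the original weights. The weights must, however, be updated by Bayes' rule. Take $Q=1$ and the prefix $\mathbf 1_n$. The wide component then has weight $e^{-\Theta(n)}$ and overtakes the main component at a point $y\asymp\sqrt n$. Their scores differ there by order $\sqrt n$, so $(\log p)''(y)\asymp n$. Thus $L_Q$ and $R_Q^2$ are $\Omega(d)$, and the bound of [1] is not polynomial for this example either.

## 5 Rotated Chained Langevin Dynamics

We add one preprocessing step. In a generative model, it amounts to rotating the training data before learning the conditional scores.

> **Algorithm 1: Rotated Chained-LD**
> 1. Draw $U$ from the Haar measure on the orthogonal group $O(d)$.
> 2. Run Chained-LD for the law of $UX$, where $X\sim P$, and obtain $y$.
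> 3. Return $U^\top y$.

Let $\widehat P_U$ be the output law given $U$. We bound $\mathbb E_U\mathrm{TV}(\widehat P_U,P)$. This controls the error both for a fresh rotation and, by Markov's inequality, for most fixed rotations. The next two theorems are proved in Appendix C.

**Theorem 2.** *Let $P\in\mathcal P_{d,K}$, $\varepsilon\in(0,1/2)$, and*
$$T_*=Ke^{CQ}\log d+\big(K^Q/\varepsilon\big)^{CK}.$$
*For every $T\ge T_*$, the continuous-time version of Algorithm 1 satisfies $\mathbb E_U\mathrm{TV}(\widehat P_U,P)\le\varepsilon$.*

**Theorem 3.** *In the same setting, let $\lambda=K(Q+\log(d/\varepsilon))$. Run Algorithm 1 with $n=\lceil CdT_*^2\lambda^6/\varepsilon^2\rceil$ iterations per patch and step size $T_*/n$. Then $\mathbb E_U\mathrm{TV}(\widehat P_U,P)\le5\varepsilon$.*

For fixed $K,Q,\varepsilon$, the total number of iterations is $O(d^2\log^8d)$. This applies to the target of Theorem 1, with $K=24$.

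The term of $T_*$ that is exponential in $K$ does not involve $d$. Both terms are needed, even for mixtures of at most two Gaussians, as we prove in Appendix A.2.

**Theorem 4.** *Let $K\ge8$ and $e^{-d}\le\varepsilon\le c$, and let $U$ have any fixed distribution on $O(d)$. If*
$$T\le\max\Big\{\tfrac K{16}\log d,\ \big(e^Q/\varepsilon\big)^{cK}\Big\},$$
*then the continuous-time algorithm has $\mathbb E_U\mathrm{TV}(\widehat P_U,P)>\varepsilon$ for some $P\in\mathcal P_{d,K}$.*

Thus, for fixed $K\ge8$ and small fixed $\varepsilon$, the worst-case time is $\Theta(\log d)$ for constant $Q$. It is polynomial in $d$ if and only if $Q=O(\log d)$.

We now state the structural result behind Theorem 2. Put $\kappa=64K$.

**Definition 2.** A density $p$ on $\mathbb R^Q$ with mean $\bar y$ is *$R$-regular* if, for some $v\in[1/2,\kappa]$,
$$e^{-15Q}\le\frac{p(\bar y+y)}{\gamma_v(y)}\le e^{15Q}\qquad\text{for all }|y|\le R.$$

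Let $X\sim P$ be independent of a Haar matrix $U$, and let $J=\{0,Q,\dots,d-Q\}$. For $j\in J$, let $Y_j$ consist of coordinates $j+1,\dots,j+Q$ of $UX$. Let $p_j$ be its conditional density given $U$ and the first $j$ coordinates, and let $\bar y_j$ be the mean of $p_j$.

**Theorem 5.** *Let $P\in\mathcal P_{d,K}$, $R\ge\sqrt{KQ}$ and $0\le r\le R$. With $\Phi(R)=R^C(CR/\sqrt Q)^Q$,*
$$\sum_{j\in J}\mathbb P\Big(p_j\text{ is not }R\text{-regular},\ \max\{|\bar y_j|,|Y_j-\bar y_j|\}\ge r\Big)\le\Phi(R)\,e^{-cr^2/K}.$$

For $Q=1$ and $r=0$, the expected number of irregular conditionals is polynomial in $R$, although the comparison reaches points of density $e^{-\Omega(R^2/K)}$. The dependence on $r$ shows that the exceptions rarely occur at large coordinates. The proof is in Appendix B.

## 6 Conclusion

The basis can decide whether Chained-LD takes exponential or logarithmic time per patch, and a random basis works for all smooth mixtures of scale $\sqrt d$. Our upper and lower bounds differ in the base $K^Q$ versus $e^Q$, and in the factor $e^{CQ}$ multiplying $\log d$. We do not claim that the discretization bound is optimal. Extending the analysis to estimated scores, or to rotations that can be applied in nearly linear time, remains open.

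## A Hardness of Chained Langevin Dynamics

We first collect two lemmas used throughout the appendices.

**Lemma 1.** *The classes $\mathcal M_n$ are preserved by rotations, marginalization and conditioning on coordinates. If $p=e^{-V}\in\mathcal M_n$, then:*

1. *$p\le(2\pi)^{-n/2}$, $|\nabla V|^2\le2V$, and $-(1+2V)I\preceq\nabla^2V\preceq I$.*
2. *If $R\ge1$ and $p(B_R)\ge1/2$, then $V(y)\le C(R^2+|y|^2)$ for all $y$.*
3. *Every one-dimensional marginal has variance at least $1/2$.*

*Proof.* Rotations preserve smoothness. A smooth $f$ satisfies $f(a,y)\le f(a+u,y)+f(a-u,y)$ for $|u|\le1$. Averaging over $u$ shows that its slices $f(a,\cdot)$ have uniformly bounded integrals. Normalized slices are smooth, and the marginals and conditionals of a mixture are mixtures of normalized slices.

Let $g=\nabla\log f(y)$. Integrating $f(y+u)\ge f(y)e^{\langle g,u\rangle-|u|^2/2}$ over $u$ gives
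$$f(y)\le(2\pi)^{-n/2}e^{-|g|^2/2}.$$
Hence $f,\nabla f,\nabla^2f$ are uniformly bounded, and mixtures can be differentiated under the integral. Let $\mathbb E_y$ average over the component given $y$. Then $\mathbb E_ye^{|g|^2/2}\le e^{V(y)}$, so $\mathbb E_y|g|^2\le2V(y)$. Part 1 follows from
$$\nabla\log p=\mathbb E_yg,\qquad\nabla^2\log p=\mathbb E_y\nabla^2\log f+\mathrm{Cov}_y(g).$$

For part 2, $\mathrm{vol}(B_R)\le e^{\pi R^2}$, so some $y'\in B_R$ has $V(y')\le CR^2$. Now use $V\ge0$ and $V(y)+V(2y'-y)\le2V(y')+|y-y'|^2$.

Finally, a density on $\mathbb R$ bounded by $(2\pi)^{-1/2}$ has variance at least $2\pi/12$. ∎

In particular, the drift in (1) is $C^1$ with at most linear growth. The diffusion is reversible with Dirichlet form $\int|\nabla g|^2p$. Its total variation and $\chi^2$ distances to $p$ are nonincreasing in time [21].

**Lemma 2.** *Let $\Theta$ be a uniformly random $n\times m$ matrix with orthonormal rows. Let $G$ be $n\times m$ with independent $\mathcal N(0,1/m)$ entries. Suppose $|x|^2\le sm$.*

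1. *$\mathbb Ee^{|\Theta x|^2/4s}\le\mathbb Ee^{|Gx|^2/4s}\le2^{n/2}$.*
2. *For $0<\eta\le s$, $\ \mathbb P\big(\big||\Theta x|^2/n-|x|^2/m\big|>\eta\big)\le2e^{-cn\eta^2/s^2}$.*
3. *$\mathbb P\big(\|(GG^\top)^{1/2}-I\|>\sqrt{n/m}+t\big)\le2e^{-mt^2/2}$.*
4. *For a uniform unit vector $\theta\in\mathbb R^m$ and any matrix $M$, $\ \mathbb E|M\theta|\ge c\|M\|_F/\sqrt m$.*
5. *A Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E|F-\mathbb EF|^{16}\le C\,\mathbb E|\nabla F|^{16}$.*

Part 1 follows from Jensen's inequality, since $|Gx|^2$ is distributed as $|\Theta x|^2$ times an independent $\chi_m^2/m$. Part 4 is the comparison of the first two moments of a Gaussian norm. Parts 2, 3 and 5 are from [18], [19] and [20].

### A.1 Proof of Theorem 1

We apply the surrogate-recursion method of [1] to the first patch. Put $a=\sqrt{d/5}$. On $B_{a/10}$, the ratio of the weighted narrow components to the weighted wide one is at most
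$$99\cdot3^{Q/2}\exp(a^2/600-0.405a^2)\le e^{-cd}.$$
On this ball the score therefore differs from $-y/3$ by at most $1$.

Let $Z'_0=Z_0$ and $Z'_{k+1}=(1-h_k/3)Z'_k+\sqrt{2h_k}\xi_k$, with the same noise. By induction, $|Z_k-Z'_k|\le3$ up to and including the first exit of $Z$ from the ball. Also by induction, $Z'_k\sim\gamma_{s_k}$ with $s_k\le4$. The probability of an exit by step $n$ is thus at most
$$(n+1)2^{Q/2}e^{-(a/10-3)^2/16}\le(n+1)e^{-cd}.$$
The target marginal gives the ball mass at most $0.01+e^{-cd}$. ∎

### A.2 Proof of Theorem 4

Take $|\mu|^2=Kd/4$. Both targets below belong to $\mathcal P_{d,K}$ by (2).

First let $P=\mathcal N(\mu,sI)$ with $s=K/8$. For every $U$, the output is $\mathcal N((1-e^{-T/s})\mu,s'I)$ with $s'\in[1,s]$. If $T\le(s/2)\log d$, the two means are at least $\sqrt{2s}$ apart. The bisecting half-space then gives $\mathrm{TV}\ge1/2$.

Next let $P=\frac14\mathcal N(-\mu,I)+\frac34\mathcal N(\mu,I)$. Let $a$ be the norm of the first patch of $U\mu$. Along that vector, the first-patch diffusion is one-dimensional, with drift
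$$-y-a+2a\,\frac{3e^{2ay}}{1+3e^{2ay}}.$$
For $a\ge C$ and $y\le-0.1$, this is at most $-y-a/2$. Suppose $Z_0\le-0.2$, which has probability above $0.42$. Until $Z$ hits $-0.1$,
$$Z_t\le-0.2-(a/2-0.2)(1-e^{-t})+\zeta_t,\qquad\zeta_t=\sqrt2\int_0^te^{-(t-u)}dW_u.$$
Choose a universal $t_0>0$ with $\mathbb P(\sup_{t\le t_0}\zeta_t\ge0.1)\le0.01$. A hit in $[t_0,T]$ requires $\zeta_t\ge ca$. By Gaussian concentration on unit time intervals, this has probability at most $C(T+1)e^{-ca^2}$.

Hence, for $a\ge C$ and $T\le e^{c'a^2}$ with a small universal $c'$, we have $\mathbb P(Z_T<0)\ge0.4$. The target gives this event probability at most $0.26$, so $\mathrm{TV}\ge0.1$.

Now choose the direction of $\mu$ uniformly and independently of $U$. Then
$$a^2\overset{\text{law}}=\frac{Kd}4\cdot\frac{\chi_Q^2}{\chi_Q^2+\chi_{d-Q}^2},$$
with the two chi-squared variables independent. Put $u=\max\{Q/2,\log(1/\varepsilon)\}\le d$. The Paley–Zygmund inequality gives $\mathbb P(\chi^2_Q\ge Q/2)\ge1/12$, and $\mathbb P(\chi_1^2\ge\log(1/\varepsilon))=\varepsilon^{1/2+o(1)}$. So $\mathbb P(\chi_Q^2\ge u)>20\varepsilon$ for small $\varepsilon$.

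Also $\mathbb P(\chi^2_{d-Q}\le2d)\ge1/2$. Thus $a^2\ge Ku/12$ with probability above $10\varepsilon$. For $T\le(e^Q/\varepsilon)^{cK}$, the error averaged over $\mu$ and $U$ exceeds $\varepsilon$. The same then holds for some fixed $\mu$. ∎

## B Regularity of Conditionals in a Random Basis

Let $\theta_1,\dots,\theta_d$ be the rows of $U$. For $0\le j<d$, let $\mathcal F_j$ be generated by the pairs $(\theta_i,\langle\theta_i,X\rangle)$ with $i\le j$. Let $\Pi_j$ be the projection onto $E_j=\{\theta_1,\dots,\theta_j\}^\perp$, which has dimension $m_j=d-j$.

Let $\pi_j$ be the law of $\Pi_jX$ given $\mathcal F_j$, with mean $b_j$ and covariance $\Sigma_j$. Define
$$v_j=\frac{\operatorname{tr}\Sigma_j}{m_j},\qquad\rho_j=\frac{\|\Sigma_j\|_F}{m_j},\qquad N_j=\frac{|\Pi_jX|^2}{m_j}.$$
We have $v_0\le K$ by Jensen's inequality, and $v_j\ge1/2$ by Lemma 1. We omit the index $j$ when it is fixed.

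**Martingales.** Given $(\mathcal F_t,X)$, the remaining rows form a uniform frame of $E_t$. So for any vector $z$ determined by $(\mathcal F_t,X)$,
$$\big(|\Pi_iz|^2/m_i\big)_{i\ge t}\ \text{ is a martingale for }\sigma(\mathcal F_i,X). \tag{3}$$
Taking $z=X-b_t$ and conditioning on $\mathcal F_i$ shows that
$$\big(v_i+|b_i-\Pi_ib_t|^2/m_i\big)_{i\ge t}\ \text{ is a martingale for }\mathcal F_i. \tag{4}$$
In particular, $v_j$ is a supermartingale.

**Tails.** If $\Pi$ projects onto $n\ge1$ specified rows of $U$, then
$$\mathbb Ee^{|\Pi X|^2/16K}\le2^{n/2}+e^{-2d}\le e^n. \tag{5}$$
Here we used Lemma 2(1) on $\{|X|^2\le4Kd\}$ and Definition 1 on the complement. By Jensen's inequality, $N_j$ and any conditional expectation $N$ of it satisfy
$$\mathbb P(N>\kappa)\le e^{-3m_j},\qquad\mathbb E[N\mathbf 1_{N>\kappa}]\le2\kappa e^{-3m_j}. \tag{6}$$
Let $\mathcal T_j$ be the event $\int e^{|x|^2/16K}d\pi_j\le e^{2m_j}$. Then $\mathbb P(\mathcal T_j^c)\le e^{-m_j}$, and on $\mathcal T_j$,
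$$v_j+|b_j|^2/m_j\le\kappa,\qquad\mathbb P(N_j>\kappa\mid\mathcal F_j)\le e^{-2m_j},\qquad\mathbb E[N_j^2\mid\mathcal F_j]\le CK^2. \tag{7}$$

### B.1 Three Consequences of the Decreasing Variance

There are three obstructions to a Gaussian projection: large overlaps, small clusters, and mass at the wrong radius. We charge each of them to the decrease of $v_j$.

**Lemma 3 (overlaps).** $\sum_j\mathbb E[\rho_j^4\mathbf 1_{v_j\le\kappa}]\le CK^4$.

*Proof.* Fix $j\le d-2$ and condition on $\mathcal F_j$. Put $\theta=\theta_{j+1}$ and $\Delta=b_{j+1}-\Pi_{j+1}b_j$. By (4),
$$\delta_j:=v_j-\mathbb E[v_{j+1}\mid\mathcal F_j]=\mathbb E[|\Delta|^2\mid\mathcal F_j]/(m-1).$$
The tower property gives $\mathbb E[\Delta\langle\theta,X-b\rangle\mid\mathcal F_j,\theta]=\Pi_{j+1}\Sigma\theta$. This vector has norm at least $|\Sigma\theta|-\theta^\top\Sigma\theta$. Averaging over $\theta$, Lemma 2(4) and Cauchy–Schwarz yield
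$$c\rho\sqrt m-v\le\sqrt{m\delta_jv}.$$
Since $\delta_j\le v$, we get $\rho^4\le C(\kappa^3\delta_j+\kappa^4/m^2)$ when $v\le\kappa$. Now sum, using $\sum_j\mathbb E\delta_j\le K$. The last index has $\rho=v$. ∎

For the next two lemmas, let $A\ge CK$ with $C$ large, and put $\eta=A^{-2}$ and $k=\lceil A^8\rceil$.

**Lemma 4 (clusters).** *There are $\mathcal F_j$-measurable sets $H_j\subset E_j$ whose masses $\alpha_j=\pi_j(H_j)$ satisfy $\sum_j\mathbb E\alpha_j\le A^C$, and such that for every unit vector $u\in E_j$,*
$$\pi_j\{x\notin H_j:\langle u,x-b_j\rangle>\eta\sqrt{m_j}\}\le e^{-A}.$$

*Proof.* Start with $H_j$ empty. While the displayed set has mass above $e^{-A}$ for some $u$, add that set to $H_j$ as a new *cell*. The process stops after at most $e^A$ cells. The mass is lower semicontinuous in $u$, so directions can be chosen measurably from a countable dense set.

Fix $j$ with $m_j\ge2k$. Let $\ell$ be the index of the cell containing $\Pi_jX$, with $\ell=0$ outside $H_j$. Every cell has mass above $e^{-A}$, so the conditional entropy satisfies
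$$\mathsf H(\ell\mid\mathcal F_j)\le(A+1)\mathbb E\alpha_j. \tag{8}$$
For $i\ge j$, put
$$\Delta_i=\mathbb E[\Pi_iX\mid\mathcal F_i,\ell]-b_i,\qquad e_i=\mathbb E|\Delta_i|^2/m_i.$$
Each cell lies in a half-space at distance $\eta\sqrt{m_j}$ from $b_j$. Therefore $e_j\ge\eta^2\mathbb E\alpha_j$.

The quantity $\mathbb Ev_i-e_i$ is the least mean squared error per coordinate in estimating $\Pi_iX$ from $(\mathcal F_i,\ell)$. Projecting the time-$j$ estimator and using (3) shows that it is at most $\mathbb Ev_j-e_j$. Hence, for $j\le i<j+k$,
$$\eta^2\mathbb E\alpha_j\le\mathbb Ev_j-\mathbb Ev_{j+k}+e_i. \tag{9}$$

We next bound $e_i$ by the information gained about $\ell$. Let $\theta=\theta_{i+1}$. Let $f$ and $f'$ be the densities of $\langle\theta,X\rangle$ given $(\mathcal F_i,\theta)$ and $(\mathcal F_i,\theta,\ell)$, respectively. By Cauchy–Schwarz and $\int(\sqrt{f'}-\sqrt f)^2\le\mathrm{KL}(f'\|f)$,
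$$|\langle\theta,\Delta_i\rangle|\le\mathrm{KL}(f'\|f)^{1/2}\Big(2\int y^2(f+f')\,dy\Big)^{1/2}.$$
Let $N^*$ be the larger of $\mathbb E[N_i\mid\mathcal F_i]$ and $\mathbb E[N_i\mid\mathcal F_i,\ell]$. Given $\mathcal F_i$, the direction $\theta$ is independent of $(X,\ell)$. Averaging over it and using Lemma 2(4) gives
$$|\Delta_i|^2/m_i\le CN^*\,\mathbb E_\theta\mathrm{KL}(f'\|f).$$
Use this when $N^*\le\kappa$. Otherwise use $|\Delta_i|^2/m_i\le4N^*$ and (6). We obtain
$$e_i\le CK\big(\mathsf H(\ell\mid\mathcal F_i)-\mathsf H(\ell\mid\mathcal F_{i+1})+e^{-m_i}\big).$$

Average (9) over the $k$ values of $i$ and apply (8):
$$\eta^2\mathbb E\alpha_j\le\mathbb Ev_j-\mathbb Ev_{j+k}+\frac{CK(A+1)}k\mathbb E\alpha_j+CKe^{-m_j/2}.$$
The coefficient of $\mathbb E\alpha_j$ on the right is at most $\eta^2/2$. Summing over $j$, and bounding the last $2k$ masses by $1$, gives
$$\sum_j\mathbb E\alpha_j\le2k+2\eta^{-2}(kK+CK)\le A^C.\qquad∎$$

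**Lemma 5 (radii).** *There are events $\mathcal G_j\in\mathcal F_j$, contained in $\mathcal T_j$, with $\sum_j\mathbb P(\mathcal G_j^c)\le A^C$ and the following properties. On $\mathcal G_j$, we have $m_j\ge k$ and $\alpha_j\le1/4$. Moreover, there is an $\mathcal F_j$-measurable set $S_j$ with $\pi_j(S_j)\ge1-e^{-A}$ on which $\hat x=x-b_j$ satisfies*
$$\big||\hat x|^2/m_j-v_j\big|\le1/A,\qquad|\langle\hat x,b_j\rangle|/m_j\le1/A. \tag{10}$$

*Proof.* Define *restart times* by $\tau_0=0$ and
$$\tau_{s+1}=\min\{j:\ \tau_s<j<d,\ |b_j-\Pi_jb_{\tau_s}|^2>\eta^2m_j\},$$
with $\min\emptyset=\infty$. Optional stopping in (4) gives
$$\eta^2\,\mathbb P(\tau_{s+1}<\infty)\le\mathbb Ev_{\tau_s\wedge(d-1)}-\mathbb Ev_{\tau_{s+1}\wedge(d-1)}.$$
So the expected number of restart times is at most $1+K/\eta^2$.

For $t<j$ and $a\in\{0,b_t\}$, consider the $\mathcal F_j$-measurable statistic
$$s_{t,j}(a)=\frac1{j-t}\sum_{t<i\le j}\langle\theta_i,X-a\rangle^2.$$
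Call $(t,j)$ *inaccurate* if $s_{t,j}(a)$ differs from $|\Pi_j(X-a)|^2/m_j$ by more than $\eta$ for one of these two vectors $a$. Given $(\mathcal F_t,X)$, both quantities are normalized squared lengths of uniform projections of $\Pi_tX-a$. If $N_t\le\kappa$ and $\mathbb E[N_t\mid\mathcal F_t]\le\kappa$, that vector has squared norm at most $4\kappa m_t$. By Lemma 2(2) and (6),
$$\mathbb P(t\text{ is a restart},\ (t,j)\text{ is inaccurate})\le8\,\mathbb P(t\text{ is a restart})\,e^{-c\eta^2\min\{j-t,m_j\}/K^2}+2e^{-3m_t}.$$

Let $t(j)$ be the last restart at or before $j$. Call $j$ *eligible* if $j-t(j)\ge k$ and $m_j\ge k$. The expected number of ineligible indices is at most $k(2+K/\eta^2)$.

Let $\mathcal B_j$ be the event that $j$ is eligible and either $(t(j),j)$ is inaccurate or $N_j>\kappa$. Summing over $t$ and $j$, and using $\eta^2/K^2\ge A^{-6}$,
$$\sum_j\mathbb P(\mathcal B_j)\le16(1+K/\eta^2)\sum_{n\ge k}e^{-cn/A^6}+\sum_{m\ge k}3me^{-3m}\le e^{-A}.$$
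Define
$$\mathcal G_j=\mathcal T_j\cap\{j\text{ is eligible},\ \alpha_j\le1/4,\ \mathbb P(\mathcal B_j\mid\mathcal F_j)\le e^{-A}\}.$$
Markov's inequality and Lemma 4 give $\sum_j\mathbb P(\mathcal G_j^c)\le A^C$.

On $\mathcal G_j$, put $t=t(j)$ and
$$S_j=\Big\{x\in E_j:\ |x|^2\le\kappa m,\ \big||x-\Pi_ja|^2/m-s_{t,j}(a)\big|\le\eta\ \text{ for }a\in\{0,b_t\}\Big\}.$$
Then $\pi_j(S_j)\ge1-e^{-A}$. Since $|b_j-\Pi_jb_t|\le\eta\sqrt m$, both $|x|^2/m$ and $|\hat x|^2/m$ oscillate by at most $C\eta\sqrt K$ on $S_j$. The same is true of
$$\frac{|\hat x|^2}m-v\qquad\text{and}\qquad\frac{\langle\hat x,b\rangle}m=\frac{|x|^2-|\hat x|^2-|b|^2}{2m}.$$
These two functions have mean zero under $\pi_j$. By (7) and Cauchy–Schwarz, their absolute integrals outside $S_j$ are at most $CKe^{-A/2}$. On $S_j$ they are therefore bounded in absolute value by $C(\eta\sqrt K+Ke^{-A/2})\le1/A$. ∎

### B.2 Proof of Theorem 5

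Note that $R\ge\sqrt2$ and $K,Q\le R^2$. Apply Lemmas 4 and 5 with $A=R^{C_1}$, for a sufficiently large universal $C_1$. Put
$$D_j=\{\max\{|\bar y_j|,|Y_j-\bar y_j|\}\ge r\},\qquad\beta=2^Qe^{-r^2/128\kappa}.$$
Let $\Theta$ have rows $\theta_{j+1},\dots,\theta_{j+Q}$. Then $p_j$ is the image of $\pi_j$ under $\Theta$, and $\bar y_j=\Theta b_j$.

**Step 1: Reduction to $\mathcal G_j$.** By (5) and Jensen's inequality, $\mathbb P(D_j)\le2e^{Q-r^2/64K}$. This handles the indices with $m_j\le R^2$, of which there are at most $R^2$.

For the other indices, $\sum_j\mathbb P(\mathcal T_j^c)\le2e^{-R^2}$. On $\mathcal T_j$, Lemma 2(1) and (7) give
$$\mathbb P(D_j\mid\mathcal F_j)\le C\beta. \tag{11}$$
The events $\mathcal T_j\setminus\mathcal G_j$ thus contribute at most $A^C\beta$ in total. In Steps 2–5, we condition on $\mathcal F_j$ and assume $\mathcal G_j$.

**Step 2: Gaussian representation.** Write $\Theta=M^{-1}G$. Here $G:E_j\to\mathbb R^Q$ has independent $\mathcal N(0,1/m)$ entries and is independent of $X$, and $M=(GG^\top)^{1/2}$. By Lemma 2(3), the event
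$$\mathcal E_1=\{\|M-I\|>1/A\}$$
has probability at most $2e^{-m/8A^2}$.

Let $q(x,x')=\langle\hat x,\hat x'\rangle/m$, so that $\iint q^2\,d\pi\,d\pi=\rho^2$. For $x\in S$ we have $|\hat x|^2\le4\kappa m$, and Lemma 4 gives
$$\pi\{x'\notin H:|q(x,x')|>1/A\}\le2e^{-A}. \tag{12}$$
Call a tuple $x_1,\dots,x_n\in S$, with $n\le16$, *separated* if $|q(x_i,x_{i'})|\le1/A$ for all $i\ne i'$. By (10), the vector $(G\hat x_i)_{i\le n}$ then has covariance $\Gamma\otimes I_Q$ with $\|\Gamma-vI\|\le16/A$. Since $v\ge1/2$, its density $\varphi$ satisfies
$$\Big|\log\frac{\varphi(u_1,\dots,u_n)}{\prod_i\gamma_v(u_i)}\Big|\le\frac{C(Q+R^2)}A\le\log2\qquad\text{if all }|u_i|\le11R. \tag{13}$$

Let $\omega=\mathrm{vol}(B_{\sqrt Q})\ge1$, and define the probability density
$$\psi(u)=\frac{Q+1}\omega\big(1-|u|/\sqrt Q\big)_+.$$
Let $\mathcal Y$ be a maximal subset of $B_{10R}$ with pairwise distances at least $\sqrt Q/2$. Then $|\mathcal Y|\le(41R/\sqrt Q)^Q$. For $y\in\mathcal Y$, put
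$$k_y(u)=\frac{\psi(u-y)}{\gamma_v(u)},\qquad F_y=\int k_y(G\hat x)\,\pi(dx).$$
The function $k_y$ is supported in $B_{11R}$. Direct differentiation gives
$$\int k_y\gamma_v=1,\qquad\int|\nabla k_y|\gamma_v\le CR^3,\qquad k_y+|\nabla k_y|\le e^{CR^2}. \tag{14}$$
Split $F_y=F_y^0+F_y^1+F_y^2$ according to the sets $S\setminus H$, $S\cap H$ and $S^c$. Then $F_y^2\le e^{CR^2-A}\le1$. Since $\pi(S\setminus H)\ge1/2$, (13) gives $\mathbb EF_y^0\in[1/4,2]$.

**Step 3: The main part concentrates.** As a function of the standard Gaussian matrix $\sqrt mG$,
$$|\nabla F_y^0|^2=\iint_{(S\setminus H)^2}q(x,x')\,\langle\nabla k_y(G\hat x),\nabla k_y(G\hat x')\rangle\,d\pi\,d\pi.$$
By Lemma 2(5),
$$\mathbb E|F_y^0-\mathbb EF_y^0|^{16}\le C\int_{(S\setminus H)^{16}}\prod_{i=1}^8|q(x_{2i-1},x_{2i})|\ \ \mathbb E\prod_{i=1}^{16}|\nabla k_y(G\hat x_i)|\ d\pi^{\otimes16}.$$
For separated tuples, the inner expectation is at most $2(CR^3)^{16}$ by (13) and (14). For the other tuples it is at most $e^{CR^2}$, and their mass is at most $240e^{-A}$ by (12). Cauchy–Schwarz bounds the right side by
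$$\rho^8\big(R^C+e^{CR^2-A/2}\big)\le R^C\rho^8.$$
Hence the event
$$\mathcal E_2=\{|F_y^0-\mathbb EF_y^0|>1/8\text{ for some }y\in\mathcal Y\}$$
has probability at most $|\mathcal Y|R^C\rho^8$. By Cauchy–Schwarz and (11),
$$\mathbb P\big((\mathcal E_1\cup\mathcal E_2)\cap D_j\big)\le C\sqrt\beta\,\big(e^{-m/16A^2}+|\mathcal Y|R^C\rho^4\big). \tag{15}$$

**Step 4: Clusters rarely coincide with large coordinates.** Let
$$\mathcal E_3=\{F_y^1>1\text{ for some }y\in\mathcal Y\}.$$
To sum over $j$, we need a bound on $\mathbb P(\mathcal E_3\cap D_j)$ that is linear in $\alpha$.

Suppose $x\in S$, $|z|^2\le4\kappa m$ and $|\langle\hat x,z\rangle|\le m/A$. Given $G\hat x=u\in B_{11R}$, the vector $Gz$ is Gaussian, with mean of norm at most $1$ and covariance at most $4\kappa I$. So $|Gz|\ge r/2$ has conditional probability at most $\beta$. By (13),
$$\mathbb E\big[k_y(G\hat x)\mathbf 1_{|Gz|\ge r/2}\big]\le2\beta. \tag{16}$$

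Let $x'=\Pi_jX$, which has law $\pi$ and is independent of $G$. Outside $\mathcal E_1$, the event $D_j$ implies one of three alternatives.

- *$|Gb|\ge r/2$.* Bound $\mathbf 1_{\mathcal E_3}$ by $\sum_yF_y^1$. By (10), we can apply (16) with $z=b$. The contribution is at most $2|\mathcal Y|\alpha\beta$.
- *$|G\hat x'|\ge r/2$ and $x'\in S\cap H$.* This event has probability at most $\alpha\beta$ by Lemma 2(1).
- *$|G\hat x'|\ge r/2$ and $x'\notin S\cap H$.* Again bound $\mathbf 1_{\mathcal E_3}$ by $\sum_yF_y^1$. For each $x\in S\cap H$, (12) shows that (16) applies with $z=\hat x'$, except on a set of $x'$ of mass at most $3e^{-A}\le\beta$. On that set use $\mathbb Ek_y(G\hat x)\le2$. The contribution is at most $4|\mathcal Y|\alpha\beta$.

Consequently,
$$\mathbb P(\mathcal E_3\cap\mathcal E_1^c\cap D_j)\le7|\mathcal Y|\alpha\beta. \tag{17}$$

**Step 5: From averages to pointwise bounds.** Suppose that none of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ occurs. Then $1/8\le F_y\le5$ for all $y\in\mathcal Y$. We show that $p_j$ is $R$-regular.

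The density of $G\hat x$ under $\pi$ is $\tilde p(u)=p_j(\bar y_j+M^{-1}u)/\det M$. Put $f=\log(\tilde p/\gamma_v)$. Then $\nabla^2f\succeq-2I$ by Lemma 1, and
$$F_y=\int\psi(u-y)e^{f(u)}du.$$

Let $|u|\le9R$. The ball $B(u,\sqrt Q)$ is covered by at most $7^Q$ balls $B(y,\sqrt Q/2)$ with $y\in\mathcal Y$. On each of them, $\psi(\cdot-y)\ge1/\omega$. The average of $e^f$ over $B(u,\sqrt Q)$ is therefore at most $5\cdot7^Q$. The Hessian bound and Jensen's inequality give
$$f(u)\le Q+\log(5\cdot7^Q)\le5Q.$$

Now let $|u|\le2R$. Since $F_y\ge1/8$ at the nearest point of $\mathcal Y$, some $u'$ within $3\sqrt Q/2$ of $u$ has $f(u')\ge-\log8$. The point $2u'-u$ lies in $B_{9R}$, so the Hessian bound gives
$$f(u)\ge2f(u')-f(2u'-u)-2|u-u'|^2\ge-14Q.$$

Finally, for $|y|\le R$,
$$\log\frac{p_j(\bar y_j+y)}{\gamma_v(y)}=f(My)+\log\frac{\det M\ \gamma_v(My)}{\gamma_v(y)}.$$
The last term has absolute value at most $CR^2/A\le1$. Thus $p_j$ is $R$-regular.

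**Step 6: Summation.** Take expectations of (15) and (17) on $\mathcal G_j$ and sum over $j$. By Lemmas 3 and 4, and since $m\ge A^8$ on $\mathcal G_j$, the total is at most
$$C\sqrt\beta\,(1+|\mathcal Y|R^CK^4)+7|\mathcal Y|A^C\beta.$$
Together with Step 1, this is at most $\Phi(R)e^{-cr^2/K}$. ∎

## C Convergence of Rotated Chained Langevin Dynamics

For $p\in\mathcal M_Q$, let $\mathrm{err}_p(T)$ be the total variation error of (1) at time $T$, started from $\gamma_1$. For a test function $0\le g\le1$, put $g_t(y)=\mathbb E[g(Z_t)\mid Z_0=y]$. By stationarity,
$$\mathrm{err}_p(t)=\sup_g\Big|\int g_t\gamma_1-\int g_tp\Big|.$$
We give one estimate for arbitrary conditionals and one for regular conditionals.

**Lemma 6.** *For $R\ge1$,*
$$\mathrm{err}_p(T)\le\gamma_1(B_R^c)+2p(B_R^c)+e^{CR^2}/\sqrt T.$$

*Proof.* We may assume $p(B_R)\ge1/2$. By Lemma 1, $p\ge e^{-CR^2}$ on $B_R$. The spectral theorem gives $\int|\nabla g_T|^2p\le1/T$. Let $a\in[0,1]$ be the Lebesgue average of $g_T$ on $B_R$. The Poincaré inequality for the ball yields
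$$\int_{B_R}(g_T-a)^2dy\le e^{CR^2}/T.$$
Both $p$ and $\gamma_1$ are bounded by $1$. Under either of them, the mean of $g_T$ therefore differs from $a$ by at most $e^{CR^2}/\sqrt T$ plus the mass of $B_R^c$. ∎

**Lemma 7.** *Let $R\ge2$, and let $p$ be $R$-regular with mean $\bar y$ satisfying $|\bar y|\le R/8$. For $T\ge e^{30Q}R^2$,*
$$\mathrm{err}_p(T)\le p\big(B(\bar y,R/2)^c\big)+K^{CQ}e^{-cR^2/K}.$$

*Proof.* Let $v$ be as in Definition 2, and put $B=B(\bar y,R/2)$. A Gaussian with covariance $vI$, restricted to a convex set, has Poincaré constant at most $v$. By the Holley–Stroock perturbation principle [21], the restriction of $p$ to $B$ has Poincaré constant at most $\Lambda=e^{30Q}v$. Regularity also gives
$$s:=p\big(B(\bar y,R)\setminus B\big)\le e^{16Q-R^2/16v}.$$

Choose a $1$-Lipschitz cutoff $0\le\chi\le1$ that equals $1$ on $B$ and vanishes outside $B(\bar y,R)$. Let $a_t$ be the mean of $g_t$ under the normalized weight $\chi^2p$, and put
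$$w(t)=\int(g_t-a_t)^2\chi^2p.$$
Since $a_t$ minimizes this integral, $w(t)\le\Lambda\int_B|\nabla g_t|^2p+s$. Integration by parts gives
$$w'(t)=-2\int\chi^2|\nabla g_t|^2p-4\int(g_t-a_t)\chi\langle\nabla\chi,\nabla g_t\rangle p\le-\int\chi^2|\nabla g_t|^2p+4s.$$
Hence $w(t)\le e^{-t/\Lambda}+(1+4\Lambda)s$. At $t=e^{30Q}R^2$, we obtain
$$w(t)\le K^{CQ}e^{-R^2/16v}.$$

On $B_{R/8}\subset B(\bar y,R/4)$, regularity gives $\gamma_1/p\le K^{CQ}e^{R^2/32v}$. By Cauchy–Schwarz,
$$\Big|\int(g_t-a_t)\gamma_1\Big|\le\gamma_1(B_{R/8}^c)+K^{CQ}e^{-R^2/64v},\qquad\Big|\int(g_t-a_t)p\Big|\le p(B^c)+\sqrt{w(t)}.$$
Now use $v\le\kappa$, the bound $\gamma_1(B_{R/8}^c)\le2^{Q/2}e^{-R^2/256}$, and monotonicity of the error in time. ∎

### C.1 Proof of Theorem 2

Couple the algorithm with exact sequential sampling, using a maximal coupling as long as the prefixes agree. Summing over the location of the first disagreement gives
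$$\mathbb E_U\mathrm{TV}(\widehat P_U,P)\le\sum_{j\in J}\mathbb E\,\mathrm{err}_{p_j}(T). \tag{18}$$
This is an averaged form of [1, Proposition 3]. The prefixes on the right have the target law, so Theorem 5 applies.

For a large universal $C_2$, put
$$R_0^2=C_2K\big(Q\log K+\log(1/\varepsilon)\big),\qquad R_i=2^iR_0.$$
Let $n$ be the first index with $R_n^2\ge R_0^2+C_2K\log d$. Then $R_n^2\le4(R_0^2+C_2K\log d)$. So $T_*\ge e^{30Q}R_n^2$ for a suitable constant in $T_*$.

For $R^2\ge KQ$, we have $\log\Phi(2R)\le CQ\log K+CQ\log(R^2/KQ)$. Thus, for every fixed $c'>0$, there is a constant $C'$ with
$$\Phi(2R)\le K^{C'Q}e^{c'R^2/K}. \tag{19}$$
We divide the terms of (18) into three groups.

- **$p_j$ is not $R_0$-regular.** Apply Lemma 6 with radius $2R_0$. The event $|Y_j|>2R_0$ forces $\max\{|\bar y_j|,|Y_j-\bar y_j|\}\ge R_0$. Theorem 5, with $r=0$ and $r=R_0$, bounds the total contribution by
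$$\Phi(R_0)\Big(2^{Q/2}e^{-R_0^2}+2e^{-cR_0^2/K}+e^{CR_0^2}/\sqrt T\Big).$$

- **$p_j$ is $R_i$-regular but not $R_{i+1}$-regular, for some $i<n$.** By Lemma 7,
$$\mathrm{err}_{p_j}(T)\le\mathbf 1_{|\bar y_j|>R_i/8}+p_j\big(B(\bar y_j,R_i/2)^c\big)+K^{CQ}e^{-cR_i^2/K}. \tag{20}$$
Apply Theorem 5 at radius $R_{i+1}$, with $r=R_i/8$ for the first two terms and $r=0$ for the third. The total for this $i$ is at most $\Phi(2R_i)K^{CQ}e^{-cR_i^2/K}$.

- **$p_j$ is $R_n$-regular.** Inequality (20) holds with $i=n$. By (5) and Jensen's inequality, the total is at most $dK^{CQ}e^{-cR_n^2/K}$.

Using (19) with a small $c'$, the right side of (18) is at most
$$K^{CQ}\Big(\sum_{i\ge0}e^{-c4^iR_0^2/K}+d\,e^{-cR_n^2/K}\Big)+\frac{e^{CR_0^2}}{\sqrt T}.$$
The constants here do not depend on $C_2$. Taking $C_2$ large makes the first term at most $\varepsilon/2$. The second is at most $\varepsilon/2$ once $T\ge(K^Q/\varepsilon)^{CK}$ with $C$ sufficiently large. ∎

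### C.2 Proof of Theorem 3

Call a conditional $p=e^{-V}$ *tame* if $\int e^{|y|^2/16K}p\le e^Qd/\varepsilon$. By (5) and Markov's inequality, exact sequential sampling meets only tame conditionals with probability at least $1-\varepsilon$.

Fix a tame $p$. It gives mass at least $1/2$ to $B_{C\sqrt\lambda}$. By Lemma 1,
$$V(y)+|\nabla V(y)|^2+\|\nabla^2V(y)\|\le C(\lambda+|y|^2). \tag{21}$$
Since $V(y)\le V(0)+\langle\nabla V(0),y\rangle+|y|^2/2$,
$$\int\gamma_1^2/p\le e^{V(0)+|\nabla V(0)|^2/2}\le e^{C\lambda}.$$
The $\chi^2$ distance to $p$ does not increase along (1). Cauchy–Schwarz and tameness therefore give $\mathbb Ee^{|Z_t|^2/32K}\le e^{C\lambda}$ for all $t$. Hence $\||Z_t|^2\|_{L^4}\le CK\lambda\le C\lambda^2$.

Let $h=T_*/n\le1$ and $|t-s|\le h$. By (1) and (21), $\|Z_t-Z_s\|_{L^4}\le C\lambda\sqrt h$. Applying (21) on the segment from $Z_s$ to $Z_t$, and then Hölder's inequality, gives
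$$\mathbb E|\nabla V(Z_t)-\nabla V(Z_s)|^2\le C\lambda^6h.$$
We compare the diffusion with its discretization by Girsanov's theorem, as in [22]. The theorem applies because the drifts have at most linear growth. The relative entropy of the diffusion's output with respect to the discrete output is at most
$$\frac14\int_0^{T_*}\mathbb E\big|\nabla V(Z_t)-\nabla V(Z_{h\lfloor t/h\rfloor})\big|^2dt\le C\lambda^6T_*h\le\varepsilon^2/d.$$

Consider a hybrid sampler that uses the discretization on tame conditionals and the diffusion on all others. By the chain rule for relative entropy and Pinsker's inequality, it is within $\varepsilon$ of the continuous-time algorithm for every $U$. By Theorem 2, its expected distance from $P$ is at most $2\varepsilon$.

The hybrid therefore meets a conditional that is not tame with probability at most $3\varepsilon$. Until that happens, it coincides with the discrete algorithm. The total expected error is at most $5\varepsilon$. ∎
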